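\documentclass[pre,amsmath,amssymb]{revtex4}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\per}{\mathrm{per}\,}
\newcommand{\done}{\hfill$\square$\medskip}

\begin{document}

\title{The second largest eigenvalue of directed networks with hubs}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
Mean field theory predicts that the largest eigenvalue of an uncorrelated directed network is $\lambda=\langle d^{in}d^{out}\rangle/\langle d\rangle$, and the cavity method places the rest of the spectrum in the disk of radius $\sqrt\lambda$. We determine the second largest eigenvalue of large random directed networks with independent links and given target degrees. We assume that the target degrees are at least one, that $d^{in}d^{out}$ has a bounded moment of order greater than one, that $\lambda>1$, and that the largest hubs are not isolated in size. The modulus of the second eigenvalue is then $\lambda^{\xi}+o(1)$, where $\xi\geq 1/2$ is computed from mixed moments of the degrees. For independent power law in- and out-degrees with exponent $\gamma>2$ we obtain $\xi=\max\{1/2,(3-\gamma)/(\gamma-1)\}$. The value $\sqrt\lambda$ is thus correct for $\gamma\geq 7/3$ and incorrect for $\gamma<7/3$.
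\end{abstract}

\maketitle

\section{Introduction}

Many processes on directed networks are governed by the leading eigenvalues of the adjacency matrix. The largest sets the thresholds for synchronization, percolation and linear stability (see Ref.~\cite{roh} and references therein). The second determines how fast a linear process settles on the leading mode, and hence whether one eigenvalue describes the process adequately. This paper finds the second eigenvalue of sparse random directed networks whose degrees may be very heterogeneous.

Let $A$ be the adjacency matrix of a network on $N$ nodes, so that $A_{ij}\in\{0,1\}$ indicates a link $i\to j$ and $A_{ii}=0$. We order its eigenvalues so that $\lambda_1\geq|\lambda_2|\geq\dots\geq|\lambda_N|$, and write $\langle\cdot\rangle$ for an average over nodes. For undirected networks, Chung, Lu and Vu \cite{clv} showed that the mean field value of $\lambda_1$ competes with the eigenvalue $\sqrt{d_{max}}$ of the star around the largest hub. For power law degrees this produces a transition at the exponent $5/2$. For uncorrelated directed networks, Restrepo, Ott and Hunt \cite{roh} proposed
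\begin{equation}\label{mf}
\lambda_1\approx\hat\lambda=\langle d^{in}d^{out}\rangle/\langle d\rangle .
\end{equation}
They remarked that $\lambda_1$ often lies well above the other eigenvalues. They also pointed out that a directed star has only zero eigenvalues, conjectured on this basis that hubs matter less in the directed case, and left a rigorous theory open. What hubs do to the leading eigenvalues of a directed network is the question we take up.

Burstein \cite{burstein} proved versions of Eq.~(\ref{mf}) when the product of the largest in- and out-degrees does not exceed the number of links. Using the cavity method, Neri and Metz \cite{neri} predicted that the spectrum consists of the outlier $\hat\lambda$ and a bulk of radius $\hat\lambda^{1/2}$. Upper bounds of square root type on the bulk have been proved for link probabilities of order $1/N$, up to factors $N^{o(1)}$ \cite{bcn,cs,coste}. Coste and Zhu \cite{cz} recently determined the spectral edge of the directed Erd\H{o}s--R\'enyi network, and Bordenave and Zhu \cite{bz} gave a lower bound on the second eigenvalue in the directed configuration model. Hazra and Passuello \cite{hp} treat diverging mean degree. We know of no rigorous result on $\lambda_2$ for sparse networks in which the product of the largest in- and out-degrees is much larger than $N$, as it is for power law exponents between $2$ and $3$.

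We show that hubs act in pairs, one with large in-degree and one with large out-degree. Under a moment condition, and provided the largest hubs are not isolated in size, such pairs leave Eq.~(\ref{mf}) intact but give $|\lambda_2|=\hat\lambda^{\xi}+o(1)$ with an explicit exponent $\xi\geq1/2$. For independent power law degrees with exponents $\gamma_{in},\gamma_{out}>2$,
\begin{equation}\label{xipl}
\xi\to\max\left\{\frac12,\ \frac{1}{\gamma_{in}-1}+\frac{1}{\gamma_{out}-1}-1\right\}.
\end{equation}
When this limit exceeds $1/2$, the number of eigenvalues outside the bulk tends to infinity but is $o(N)$. They therefore leave no trace in the limiting spectral density.

Section \ref{model} defines the model and states the theorem. Sections \ref{upper} and \ref{lower} prove the upper and lower bounds. Section \ref{scalefree} evaluates $\xi$ for scale free networks.

\section{Degree moments and the second eigenvalue}\label{model}

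\subsection{Formulation}

We use the random networks from which the simulations of Ref.~\cite{roh} start. Node $i$ has a target in-degree $a_i$ and a target out-degree $b_i$, which may depend on $N$. Put
\begin{equation}
M=\sum_i a_i,\qquad Q_{ij}=\frac{b_ia_j}{M},\qquad w_i=\frac{a_ib_i}{M},\qquad \hat\lambda=\sum_i w_i .
\end{equation}
(One usually takes $\sum_i b_i=M$, but we do not need this.) The entries of $A$ are independent, with means $P_{ij}=\min\{1,Q_{ij}\}$ for $i\neq j$ and $P_{ii}=0$. Our assumptions as $N\to\infty$ are the following.
\begin{enumerate}
\item[(A1)] $a_i,b_i\geq1$, and $\langle(ab)^{1+\kappa}\rangle$ is bounded for some $\kappa\in(0,1)$.
\item[(A2)] $\hat\lambda\to\lambda>1$.
\item[(A3)] The $\lceil\log^2N\rceil$-th largest of the $a_i$ is $N^{-o(1)}\max_i a_i$, and likewise for the $b_i$.
\end{enumerate}
Assumption (A3) is what we mean by saying that the largest hubs are not isolated in size.

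Restrepo {\it et al.} \cite{roh} measure degree correlations by averaging $d_i^{in}d_j^{out}$ over links $i\to j$. The second eigenvalue depends on the higher moments of the same product, taken over all potential links:
\begin{equation}\label{theta}
\Theta(p)=\sum_{i,j}Q_{ij}\left(\frac{a_ib_j}{M}\right)^p
=\frac{\big(\sum_i b_ia_i^p\big)\big(\sum_j a_jb_j^p\big)}{M^{1+p}} .
\end{equation}
We define
\begin{equation}\label{xi}
p_N=\max\{p\in[1,2]:\Theta(p)\leq1\},\qquad \xi=1/p_N .
\end{equation}
We check below that $p_N$ exists for large $N$.

\begin{theorem}\label{main}
Assume (A1) and (A2), and fix $\epsilon>0$ and $n\geq2$. With probability tending to one:
\begin{enumerate}
\item[(a)] $|\lambda_1-\lambda|\leq\epsilon$ and $|\lambda_2|\leq\lambda^{\xi}+\epsilon$;
\item[(b)] at most $\epsilon N$ eigenvalues have modulus greater than $\sqrt\lambda+\epsilon$;
\item[(c)] $|\lambda_n|\geq\sqrt\lambda-\epsilon$;
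\item[(d)] if (A3) also holds, $|\lambda_n|\geq\lambda^{\xi}-\epsilon$.
\end{enumerate}
Thus, under (A1)--(A3), $|\lambda_n|-\lambda^{\xi}\to0$ in probability for every fixed $n\geq2$.
\end{theorem}

\subsection{Pairs of hubs}

Let $u$ be a hub with large in-degree and $v$ one with large out-degree, with $h=a_ub_v/M\gg1$. The number of paths of length two from $v$ to $u$ is of order $h$. If $b_u$ and $a_v$ are of order one, the shortest way back from $u$ to $v$ has length $\ell\approx\log N/\log\lambda$. The two stars and the return path form a subnetwork with $\ell+2$ eigenvalues of modulus about $h^{1/(\ell+2)}\approx\lambda^{\log h/\log N}$. The same pair contributes about $h^p/N$ to $\Theta(p)$, which equals one when $1/p=\log h/\log N$.

This picture explains Eq.~(\ref{xi}), but it is not a proof. The eigenvalues of a subnetwork bound only the largest eigenvalue of the network.

\subsection{Consequences of the assumptions}\label{prelim}

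We write ``whp'' for ``with probability tending to one,'' and $O_P$, $o_P$ for orders in probability. By (A1), $M$ and $\sum_ib_i$ lie between $N$ and a constant times $N$, and the largest target degree is $D=O(N^{1/(1+\kappa)})$.

Given a large constant $B$, call node $i$ {\it ordinary} if $a_i,b_i\leq B$, and let $\lambda_B$ be the sum of $w_i$ over ordinary nodes. Every other node has $a_ib_i>B$, so
\begin{equation}\label{ui}
\hat\lambda-\lambda_B=O(B^{-\kappa})
\end{equation}
uniformly in $N$. Since $w_i\geq a_i/M\geq1/M$, the other nodes also make up a fraction $O(B^{-\kappa})$ of $M$ and of $N$. If $i$ or $j$ is ordinary, then $Q_{ij}\leq BD/M\to0$, and so $P_{ij}=Q_{ij}$ for $i\neq j$.

For $1<p\leq1+\kappa$, (A1) gives $\Theta(p)=O(N^{1-p})$. Hence $p_N$ exists and is at least $1+\kappa$ for large $N$. It suffices to prove the theorem along subsequences on which $p_N$ has a limit $p_*$. The function $\log\Theta$ is convex, $\Theta(1+\kappa/2)=O(N^{-\kappa/2})$, and $\Theta(p_N)=1$ if $p_N<2$. It follows that
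\begin{equation}\label{dich}
\Theta(p)\to0\quad(1<p<p_*),\qquad \liminf\frac{\log\Theta(p)}{\log N}>0\quad(p_*<p\leq2).
\end{equation}

\section{Upper bounds}\label{upper}

Following Bordenave, Chafa\"{\i} and Garc\'{\i}a-Zelada \cite{bcg} and Coste \cite{coste}, we study the polynomial $q(z)=\det(\Id-zA)$, whose zeros are the reciprocals of the nonzero eigenvalues. Those works use second moments. With hubs the second moment of $q$ is dominated by rare links, and we use the $p$-th moment instead.

\subsection{An inequality for minors}

Let $W=A-P$. For sets $I,J$ of nodes, $W_{IJ}$ denotes the submatrix with rows $I$ and columns $J$, and $\mathrm{per}$ denotes the permanent.

\begin{lemma}\label{minors}
For $1\leq p\leq2$ and any complex numbers $x_{IJ}$ indexed by pairs of sets of size $m$,
\begin{equation}
\Big\|\sum_{I,J}x_{IJ}\det W_{IJ}\Big\|_{L^p}\leq(m+1)\Big(\sum_{I,J}|x_{IJ}|^p\,\per Q_{IJ}\Big)^{1/p}.
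\end{equation}
\end{lemma}

{\it Proof.} Products of distinct sets of entries of $W$ are orthogonal, and $\E W_{ij}^2\leq Q_{ij}$. This proves the case $p=2$.

For $p=1$, write $W=A'-Q$. The matrix $A'=A+Q-P$ has independent nonnegative entries and mean $Q$. Expand $\det W_{IJ}$ by linearity in each row. Since $Q$ has rank one, all terms with two rows from $Q$ vanish. Each of the remaining $m+1$ terms has expected modulus at most $\per Q_{IJ}$, which proves the case $p=1$. The Riesz--Thorin theorem gives the intermediate cases. \done

It is essential that the factor $m+1$ grows more slowly than any exponential.

\subsection{Expansion about the mean}

Fix $p\in(1,p_*)$ and a circle $|z|=\varrho$ with $1/\lambda<\varrho<\lambda^{-1/p}$. Conjugation by $\mathrm{diag}(\sqrt{a_i/b_i})$, denoted by a tilde, turns $Q$ into the symmetric rank one matrix $\tilde Q_{ij}=\sqrt{w_iw_j}$. We have $0\leq\tilde P\leq\tilde Q$ entrywise and, in the Frobenius norm,
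$$
\|\tilde P-\tilde Q\|_F^2\leq\sum_iw_i^2+\sum_{Q_{ij}>1}w_iw_j\leq\hat\lambda\max_iw_i+\Theta(p)\to0 .
$$
Here we used $\Theta(p)=\sum_{i,j}w_iw_jQ_{ij}^{p-1}$. Hence $(\Id-z\tilde P)^{-1}$ is bounded in operator norm on the circle.

Let $H=(\Id-zP)^{-1}-\Id$. Then $\tilde H=z\tilde P+z^2\tilde P(\Id-z\tilde P)^{-1}\tilde P$, and row $i$ and column $i$ of $\tilde P$ have length at most $(\hat\lambda w_i)^{1/2}$. Undoing the conjugation, we find a constant $C_0$ such that
\begin{equation}\label{hbound}
|H_{ji}|\leq C_0\,b_ja_i/M
\end{equation}
on the circle. Since $P$ has zero diagonal, Hadamard's inequality also gives $|\det(\Id-zP)|\leq\exp(|z|^2\hat\lambda^2/2)$.

Now $\Id-zA=(\Id-zP)[\Id-z(\Id+H)W]$. We apply the Cauchy--Binet formula and then expand the minors of $\Id+H$:
\begin{equation}\label{expand}
\frac{q(z)}{\det(\Id-zP)}=\sum_{m\geq0}z^m\sum_{k=0}^mT_{mk},\qquad
T_{mk}=\sum_{I,J,C}\pm\det H_{JI}\,\det W_{I\cup C,\,J\cup C}.
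\end{equation}
Here $|I|=|J|=k$, and $C$ is a set of size $m-k$ disjoint from $I\cup J$. Write $a^I=\prod_{i\in I}a_i$, and similarly for $b$ and $w$. By Eq.~(\ref{hbound}) and Hadamard's inequality,
$$
|\det H_{JI}|\leq k^{k/2}C_0^k\,\frac{b^Ja^I}{M^k},\qquad\mbox{while}\qquad
\per Q_{I\cup C,J\cup C}=m!\,w^C\,\frac{b^Ia^J}{M^k}.
$$
A given minor of $W$ occurs at most $\binom mk$ times in $T_{mk}$. H\"older's inequality and Lemma \ref{minors} therefore give
$$
\E|T_{mk}|^p\leq(m+1)^p\binom mk^{p-1}m!\,\frac{\hat\lambda^{m-k}}{(m-k)!}\,\frac{k^{kp/2}C_0^{kp}\,\Theta(p)^k}{(k!)^2}
\leq(m+1)^p\binom mk^{p}\hat\lambda^{m-k}\,[eC_0^p\Theta(p)]^k,
$$
because $k^{kp/2}\leq k^k\leq e^kk!$. Summing over $k$ and $m$,
\begin{equation}\label{lp}
\|q(z)\|_{L^p}\leq e^{\varrho^2\hat\lambda^2/2}\sum_{m\geq0}(m+1)\varrho^m\Big\{\hat\lambda^{1/p}+C_0[e\Theta(p)]^{1/p}\Big\}^m .
\end{equation}
By Eq.~(\ref{dich}), the right side stays bounded as $N\to\infty$. The coefficient of $z^k$ in $q$ thus has expected modulus $O(\varrho^{-k})$, uniformly in $k$ and large $N$.

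\subsection{Short cycles and proof of (a)}\label{cycles}

The polynomial $q$ is a sum over collections of disjoint directed cycles, in which a cycle of length $k$ contributes a factor $-z^k$. Fix $L$. By Eq.~(\ref{ui}), the expected number of cycles of length at most $L$ that meet a non-ordinary node is $O(B^{-\kappa})$.

Between ordinary nodes, link probabilities are $O(1/N)$. A union of distinct cycles that are not pairwise disjoint has more links than nodes, so its expected number of copies is $O(1/N)$. The short cycles on ordinary nodes are therefore disjoint whp. The joint factorial moments of their numbers are, up to $O(1/N)$, those of independent Poisson variables with means $\lambda_B^k/k$.

Letting $B\to\infty$, we see that any finite set of coefficients of $q$ converges in law to the corresponding coefficients of
$$
F(z)=\prod_{k\geq2}(1-z^k)^{Y_k},
$$
where the $Y_k$ are independent Poisson variables with means $\lambda^k/k$. Apart from the absence of loops, this is the limit found in Ref.~\cite{coste} for Erd\H{o}s--R\'enyi networks. It can be written as
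$$
F(z)=(1-\lambda z)\exp\Big\{\lambda z-\sum_{k\geq2}\Big(Y_k-\frac{\lambda^k}k\Big)z^k+\sum_{k\geq2}Y_k\big[\log(1-z^k)+z^k\big]\Big\}.
$$
Both series converge almost surely for $|z|<\lambda^{-1/2}$, since $\E|Y_k-\lambda^k/k|\leq\lambda^{k/2}$ and $\E Y_k\leq\lambda^k$. The only zero of $F$ in that disk is a simple zero at $1/\lambda$.

The coefficient bound from Eq.~(\ref{lp}) shows that $q\to F$ in law, uniformly on compact subsets of $|z|<\varrho$. By Hurwitz's theorem, for $1/\lambda<\varrho'<\varrho$ the polynomial $q$ whp has exactly one zero in $|z|\leq\varrho'$, and this zero tends to $1/\lambda$. Since $\varrho'$ can be arbitrarily close to $\lambda^{-1/p_*}$, part (a) follows. We also obtain
\begin{equation}\label{qlow}
1/q(z)=O_P(1)\qquad\mbox{for fixed }0<z<1/\lambda .
\end{equation}

\subsection{Proof of (b)}

Let $A_B$ keep only the links between ordinary nodes, and fix $m$. The quantity $\|A_B^m\|_F^2$ counts pairs of walks of length $m$ with the same endpoints. Either the two walks are the same path, or their union has at least as many links as nodes. Hence $\E\|A_B^m\|_F^2\leq\hat\lambda^{m-1}\sum_ib_i+O(1)$. With probability as close to one as we wish, we then have $\|A\|_F^2\leq CN$ and $\|A_B^m\|_F^2\leq CN\lambda^m$, where $C\geq1$ does not depend on $m$ or $B$.

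We may assume $\epsilon<1$. Let $k=\lceil\epsilon N\rceil$. The rank of $A^m-A_B^m$ is at most $k'=\lceil C'mB^{-\kappa}N\rceil$ for a constant $C'$, and $k'\leq k/2$ for large $B$. The inequalities of Weyl and Horn for the singular values $\sigma_i$ \cite{hj} give
$$
|\lambda_k|^{mk}\leq\prod_{i\leq k}\sigma_i(A^m)\leq\prod_{i\leq k'}\sigma_i(A)^m\prod_{i\leq k-k'}\sigma_i(A_B^m)
\leq\Big(\frac{CN}{k'}\Big)^{mk'/2}\Big(\frac{2C\lambda^m}{\epsilon}\Big)^{k/2}.
$$
We take the $mk$-th root, choosing first $m$ and then $B$ large. This gives $|\lambda_k|\leq\sqrt\lambda+\epsilon$.

\section{Lower bounds}\label{lower}

We insert into $A$ a path whose length can be varied without appreciably changing the law of the network. The resulting characteristic polynomials satisfy three-term linear relations. If they have few zeros, Montel's theorem forces an entry of the resolvent to be small, and we show that this is impossible. Montel's theorem has been used in a related way to find zeros of independence polynomials \cite{pr}.

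\subsection{Inserting a path}

Fix an integer $K$, and fix $B$ such that $\liminf\lambda_B>1$. Let $U$ and $V$ be sets of nodes that are either disjoint or both equal to the set of all nodes. Put $b(U)=\sum_{i\in U}b_i$ and $a(V)=\sum_{i\in V}a_i$. Let $\ell_1,\ell_2\geq0$ be integers with $\ell=\ell_1+\ell_2=O(\log N)$, and suppose that
\begin{equation}\label{plant}
b(U),\,a(V)\geq\log^2N,\qquad \lambda_B^{\ell}\,b(U)a(V)/M\to\infty .
\end{equation}

Independently of $A$, draw $u\in U$ with probability proportional to $b_u$ and $v\in V$ with probability proportional to $a_v$. Also draw $\ell+K$ ordinary nodes, each with probabilities $w_i/\lambda_B$. The nodes drawn are distinct whp, and we condition on this event. Call the last $K$ of them $c_1,\dots,c_K$. We form $A_0$ from $A$ in two steps:
\begin{enumerate}
\item Delete all links into and out of $c_1,\dots,c_K$.
\item Using the other $\ell$ ordinary nodes in the order drawn, insert a path of length $\ell_1$ starting at $u$ and a path of length $\ell_2$ ending at $v$.
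\end{enumerate}
Let $i$ be the end of the first path and $j$ the start of the second. If $\ell=0$, then $i=u$ and $j=v$. For $1\leq s\leq K$, let $A_s$ be $A_0$ together with the path $i\to c_1\to\dots\to c_s\to j$.

\begin{lemma}\label{tv}
For $1\leq s\leq K$, the total variation distance between the laws of $A_s$ and $A$ tends to zero. The same holds for $A_0$ if $\ell=0$. It also holds for the network obtained from $A$ by deleting the outgoing links of one ordinary node, drawn with probabilities $w_i/\lambda_B$.
\end{lemma}

{\it Proof.} Let $\omega$ denote the nodes drawn. Given $\omega$, the network $A_s$ is distributed as $A$ conditioned on an event $E_\omega$. This event requires a path $\pi$ of length $L=\ell+s+1$ from $u$ to $v$, and forbids all other links at $c_1,\dots,c_K$. The density of the law of $A_s$ with respect to that of $A$ is $\E_\omega[1_{E_\omega}/\Prob(E_\omega)]$. It suffices to show that its second moment tends to one.

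For two independent draws $\omega,\omega'$, this second moment is at most $\E[XX']$, where
$$
X=\prod_{e\in\pi\cap\pi'}P_e^{-1},\qquad X'=\prod_{e\ \mathrm{forbidden\ by\ both}}(1-P_e)^{-1}.
$$
The variable $X'$ is bounded, because the $c_t$ are ordinary. It tends to one in probability, because whp the two draws have no $c_t$ in common, and then the product has at most $2K^2$ factors. Since $X\geq1$, it remains to prove $\E X\leq1+o(1)$.

A path $\pi'$ has probability at most $(1+o(1))Z^{-1}\prod_{e\in\pi'}Q_e$, where $Z=\lambda_B^{L-1}b(U)a(V)/M\to\infty$. Thus
$$
\E[X\mid\pi]\leq(1+o(1))\,Z^{-1}\sum_{\pi'}\prod_{e\in\pi'\setminus\pi}Q_e .
$$
The term $\pi'=\pi$ of the sum equals one. Any other $\pi'$ alternates between {\it runs} of links shared with $\pi$ and {\it stretches} of new links, and has at least one stretch. The stretches of length $t$ from $x$ to $y$ have total weight at most $b_xa_y\lambda_B^{t-1}/M$.

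If $\pi'$ begins with a stretch, summing over its first node gives the factor $b(U)$. If it begins with a run of length $t$, there are at most $L$ choices for the run, and this factor is replaced by at most $B\lambda_B^{-t}$. The same applies at the other end. Each run between two stretches can be chosen and positioned in at most $L^3$ ways, and adds a factor of at most $B^2/M$. With $C=B/(\lambda_B-1)$, the sum over $\pi'\neq\pi$ is therefore at most
$$
Z\Big(1+\frac{CL}{b(U)}\Big)\Big(1+\frac{CL}{a(V)}\Big)\sum_{k\geq0}\Big(\frac{L^3B^2}{M}\Big)^k=(1+o(1))Z .
$$
This proves the first statement. The other two follow in the same way, with $X=1$. \done

Until Sec.~\ref{bulk} we write $G(z)=(\Id-zA_0)^{-1}$.

\begin{lemma}\label{walks}
For fixed $0<z<1/\lambda$, whp $\lambda_1(A_0)<1/z$, and
\begin{align}
G_{ji}(z)&=O_P\big[(1+z^{\ell_1}a_u)(1+z^{\ell_2}b_v)/M\big],\label{all}\\
\sum_{t\leq\ell+1}(A_0^t)_{ji}\,z^t&=O_P\big[z^{\ell}+(1+z^{\ell_1}a_u+z^{\ell_2}b_v)/M\big].\label{short}
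\end{align}
\end{lemma}

{\it Proof.} Both $\lambda_1(A)$ and $1/\det(\Id-zA)=\exp\sum_kz^k\,\mathrm{tr}A^k/k$ increase with $A$, and $A_0\leq A_1$. By Lemma \ref{tv}, part (a) and Eq.~(\ref{qlow}), we have $\lambda_1(A_0)<1/z$ whp and $1/\det(\Id-zA_0)=O_P(1)$.

Give a walk of length $t$ the weight $z^t$. The walks whose loop erasure is a given self-avoiding path $\pi$ have total weight $z^{|\pi|}\det(\Id-zA_0^{\pi})/\det(\Id-zA_0)$, where $A_0^\pi$ omits the nodes of $\pi$ \cite{lawler}. The determinant in the numerator is at most one. So it suffices to bound the expected weight of the self-avoiding paths from $j$ to $i$, given the nodes drawn.

Such a path alternates between runs of inserted links and stretches of other links, and has at least one stretch. The stretches from $x$ to $y$ have expected weight at most $\sum_{t\geq1}z^t(Q^t)_{xy}=O(b_xa_y/M)$. A run between two stretches has at least one ordinary endpoint. Summed over all its choices, it adds a factor $O(\ell^2BD/M)=o(1)$, so these runs change the total by at most a factor of two.

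The initial run, which may be empty, contributes $O(1)$ in total if it ends before $v$, and $z^{\ell_2}b_v$ if it ends at $v$. The final run likewise contributes $O(1)$ or $z^{\ell_1}a_u$. This proves Eq.~(\ref{all}). At most one path of length at most $\ell+1$ begins with the whole run from $j$ to $v$ and ends with the whole run from $u$ to $i$. This proves Eq.~(\ref{short}). \done

\subsection{Few eigenvalues force a small resolvent}

When $\ell=0$ and $U,V$ contain all nodes, we also carry out the construction $R$ times in succession with independent draws, for a fixed $R$. The nodes drawn are again distinct whp, and we condition on this. We obtain pairs $(i_t,j_t)$, $1\leq t\leq R$, a network $A_0$ in which $RK$ nodes have been isolated, and networks $A_s$ for $s\in\{1,\dots,K\}^R$. Applying the same random modification to two laws cannot increase their total variation distance. By Lemma \ref{tv}, all these networks are within $o(1)$ of $A$ in law. For other choices of $U,V,\ell$ we take $R=1$.

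\begin{lemma}\label{montel}
Let $r>1$, and suppose that $\Prob(|\lambda_n|\leq r)\geq\delta>0$ along a sequence of $N$. Let $K$ be sufficiently large in terms of $R$ and $\delta$. Suppose that $G_{j_ti_{t'}}(z_1)\to0$ in probability for all $t,t'$ and some fixed $z_1\in(0,1/\lambda)$. Then there are events $\mathcal B_N$, of probability at least $\delta/3$ for large $N$ in the sequence, with the following properties.
\begin{enumerate}
\item[(i)] On $\mathcal B_N$, $|\lambda_n(A_s)|\leq r$ for some $s\in\{1,\dots,K\}^R$.
\item[(ii)] If an outcome is chosen in $\mathcal B_N$ for infinitely many $N$, then along a subsequence every $G_{j_ti_t}$ tends to zero locally uniformly on the disk $|z|<1/r$ with finitely many points removed.
\end{enumerate}
\end{lemma}

{\it Proof.} Call $s$ good if $|\lambda_n(A_s)|\leq r$. The expected fraction of good $s$ is at least $\delta-o(1)$, so this fraction is at least $\delta/2$ with probability at least $\delta/2-o(1)$. A theorem of Erd\H{o}s \cite{erdos} states that, for large $K$, every subset of $\{1,\dots,K\}^R$ of density at least $\delta/2$ contains a box $S_1\times\dots\times S_R$ with all $|S_t|=3$. Let $\mathcal B_N$ be the event that there is a box of good points, that $\lambda_1(A_0)<1/z_1$, and that all $G_{j_ti_{t'}}(z_1)\leq\epsilon_N$, where $\epsilon_N\to0$ sufficiently slowly. Then (i) holds.

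Let $q_s=\det(\Id-zA_s)$, and define
$$
\Phi(z;x)=\det\Big(\Id-zA_0-\sum_tx_te_{i_t}e_{j_t}^T\Big)=q_0(z)\det\big[\delta_{tt'}-G_{j_ti_{t'}}(z)\,x_{t'}\big]_{t,t'\leq R}.
$$
This function is affine in each $x_t$. Eliminating the interior nodes of the added paths shows that $q_s(z)=\Phi(z;x)$ at $x_t=z^{s_t+1}$. The entries of $G$ have nonnegative Taylor coefficients, so along any sequence of outcomes in $\mathcal B_N$ we have $q_s/q_0\to1$ uniformly on $|z|\leq z_1$.

For good $s$, the polynomial $q_s$ has fewer than $n$ zeros in $|z|<1/r$. Pass to a subsequence along which the box is fixed and these zeros converge. Let $\Omega$ be the disk with the origin and the limits of the zeros removed. It is connected.

Take three points $s,s',s''$ of the box that differ in only one coordinate, and let $x,x',x''$ be the corresponding powers of $z$. These powers take distinct values at each point of $\Omega$. Since $\Phi$ is affine in that coordinate,
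$$
(x''-x')\,q_s+(x-x'')\,q_{s'}+(x'-x)\,q_{s''}=0 .
$$
On any compact subset of $\Omega$, the function $(x''-x')q_s/[(x-x')q_{s''}]$ therefore omits the values $0$, $1$ and $\infty$ for large $N$. By Montel's theorem these functions form a normal family. Near the origin they converge to $(x''-x')/(x-x')$, and by the identity theorem they do so throughout $\Omega$. Thus $q_s/q_{s''}\to1$ locally uniformly on $\Omega$.

Fix $s^*$ in the box. Changing one coordinate at a time gives $q_s/q_{s^*}\to1$ for every $s$ in the box. A function that is affine in each variable is determined by its values on a box. Hence the coefficients of the polynomial $x\mapsto\Phi(z;x)/q_{s^*}(z)$ converge to those of the constant $1$, locally uniformly on $\Omega$. The ratio of the coefficient of $x_t$ to the constant term is $-G_{j_ti_t}$, which proves (ii). \done

\subsection{Eigenvalues created by hubs}\label{hubs}

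We prove (d) when $p_*<2$. For $p_*=2$ it follows from (c). Fix $p\in(p_*,2)$ and $1<r<\lambda^{1/p}$. It suffices to rule out $\Prob(|\lambda_n|\leq r)\geq\delta>0$ along a sequence of $N$.

{\it Choice of the hubs.} Let $\alpha_*$ be the $\lceil\log^2N\rceil$-th largest $a_i$. By (A3), $\min\{a_i,\alpha_*\}\geq N^{-o(1)}a_i$ for all $i$. Sort these numbers into $O(\log N)$ dyadic classes. We find $\alpha\leq\alpha_*$ such that $U=\{i:a_i\geq\alpha\}$ satisfies $\alpha^pb(U)\geq N^{-o(1)}\sum_ib_ia_i^p$. Choose $\beta$ and $V=\{i:b_i\geq\beta\}$ in the same way. Both sets have at least $\log^2N$ nodes. Put
$$
h=\alpha\beta/M,\qquad\mu=b(U)a(V)/M .
$$
By Eq.~(\ref{dich}), $h^p\mu\geq N^{2c}$ for some $c>0$. On the other hand $h\mu\leq\hat\lambda^2$, since $\alpha b(U)$ and $\beta a(V)$ are at most $\hat\lambda M$. For large $N$ it follows that
$$
h\geq N^c,\qquad 1/M\leq\mu\leq\hat\lambda^2N^{-c},\qquad\alpha\beta\geq N^{1+c},\qquad\alpha,\beta\geq N^c .
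$$
The sets $U$ and $V$ are disjoint, because $a_ib_i=O(N)$.

{\it Choice of the path.} Take $r^p<\lambda_-<\lambda<\lambda_+$ with $\log\lambda_+<(1+c/2)\log\lambda_-$, and take $B$ with $\lambda_B\geq\lambda_-$ for large $N$. Let $\ell$ be the least integer with $\lambda_-^\ell\mu\geq\log N$. Then $\ell$ is of order $\log N$, and Eq.~(\ref{plant}) holds. For $r'=\lambda_-^{1/p}>r$ we have
\begin{equation}\label{rl}
(r')^{\ell}\leq(\lambda\log N/\mu)^{1/p}=o(h).
\end{equation}
Also $\lambda_+^\ell\leq N^{1+c/2}\leq(\alpha\beta)^{(1+c/2)/(1+c)}$. The choice $\ell_1=\lfloor\ell\log\alpha/\log(\alpha\beta)\rfloor$, $\ell_2=\ell-\ell_1$ therefore gives
\begin{equation}\label{split}
\lambda_+^{\ell_1}=o(\alpha),\qquad\lambda_+^{\ell_2}=o(\beta).
\end{equation}

{\it A jump in the number of walks.} Let $f_t=(A_0^t)_{ji}$, $k=\ell+2$, and $h'=a_ub_v/M\geq h$. Consider the paths $v\to l\to u$ through ordinary nodes $l$ other than $c_1,\dots,c_K$. Given the nodes drawn, their number is a sum of independent indicators with mean $(\lambda_B-o(1))h'\to\infty$. Each gives a walk of length $k$ from $j$ to $i$. Shorter walks are controlled by Eq.~(\ref{short}) with $z=1/\lambda_+$, whose right side is $o_P(z^kh')$ by Eq.~(\ref{split}). Hence
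\begin{equation}\label{jump}
f_k\geq h'/2\quad\mbox{whp},\qquad f_{k-1}+\dots+f_{k-n}=o_P(h').
\end{equation}

{\it The contradiction.} Fix $z_1\in(0,1/\lambda)$ so small that $z_1^\ell\leq N^{-2}$. By Eq.~(\ref{all}), $G_{ji}(z_1)\to0$ in probability, so Lemma \ref{montel} applies with $R=1$. We can choose a sequence of outcomes in $\mathcal B_N$ along which $\lambda_1(A_0)<\lambda_+$, $f_k\geq h'/2$, and $f_{k-1}+\dots+f_{k-n}=o(h')$. Along a subsequence, $G_{ji}\to0$ uniformly on some circle with radius between $1/r'$ and $1/r$.

Take $s$ as in Lemma \ref{montel}(i). By the argument principle, $1-z^{s+1}G_{ji}=q_s/q_0$ has as many poles as zeros inside the circle. Thus $G_{ji}$ has fewer than $n$ poles $\zeta_l$ there, counted with multiplicity, and $|\zeta_l|>1/\lambda_+$. The polynomial $\prod_l(1-z/\zeta_l)$ has constant term one and bounded coefficients. Its product with $G_{ji}$ is holomorphic inside the circle and tends to zero on it. Cauchy's estimate for the coefficient of $z^k$ in this product gives
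$$
f_k\leq C(f_{k-1}+\dots+f_{k-n})+(r')^k=o(h'),
$$
where we used Eq.~(\ref{rl}). This contradicts $f_k\geq h'/2$.

\subsection{The edge of the bulk}\label{bulk}

It remains to prove (c). The argument makes rigorous the instability of the cavity recursion \cite{neri} inside the bulk. Suppose that $1<r<\sqrt\lambda$ and that $\Prob(|\lambda_n|\leq r)\geq\delta>0$ along a sequence of $N$. Choose $\lambda^{-1/2}<z_-<z_+<1/r$, and choose $B$ so that $z_-^2\liminf\lambda_B>1$.

Let $z$ be uniform on $[z_-,z_+]$ and independent of everything else. It is almost surely transcendental. Hence $G=(\Id-zA)^{-1}$ exists for every $0$--$1$ matrix $A$, and no entry of $g=G\mathbf 1$ vanishes, where $\mathbf 1$ is the vector of ones. Put
$$
\nu_i=a_i/M,\qquad\psi(A)=\sum_{i,j}\nu_i\nu_j\min\{1,|G_{ji}|\}.
$$

{\it Step 1: with positive probability, $\psi$ is small.} Apply Lemma \ref{montel} with $\ell=0$ and $U,V$ containing all nodes. Its hypothesis follows from Eq.~(\ref{all}), because $a_u$ and $b_v$ have bounded means and isolating more nodes only decreases the resolvent at $z_1$. Fix $\epsilon>0$. By (ii), with probability at least $\delta/3-o(1)$ the resolvent of $A_0$ at $z$ has modulus at most $\epsilon$ at all $R$ positions $(j_t,i_t)$.

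Up to $o(1)$ in total variation, $A_0$ has the law of $A$, and the $R$ pairs are independent of it and of each other. Let $\chi(A,z)$ be the probability that one such pair has $|G_{ji}|\leq\epsilon$. Then $\E\chi^R\geq\delta/3-o(1)$. For large $R$ this gives $\Prob(\chi\geq1-\epsilon)\geq\delta/4$.

The node $j$ has law $\nu$, while $i$ is drawn proportionally to $b_i$. A set that is unlikely for $i$ contains a small fraction of the nodes, and so has small $\nu$-measure by Sec.~\ref{prelim}. Hence $\liminf\Prob(\psi\leq\epsilon)\geq\delta/4$ for every $\epsilon>0$.

Pass to a subsequence along which $\psi(A)$ converges in law. The limit has an atom of mass $\delta_0>0$ at zero. Choose $\epsilon_N\to0$ with $\Prob(\psi\leq\epsilon_N)\to\delta_0$. Let $J,J_1,\dots,J_m$ be independent nodes with law $\nu$, independent of $(A,z)$. For any sequence $\epsilon_N'\to0$, symmetry gives
\begin{equation}\label{symm}
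\E\left[1_{\{\psi(A)\leq\epsilon_N'\}}\,\frac{g_J^2}{g_J^2+\sum_tg_{J_t}^2}\right]\leq\frac{\delta_0+o(1)}{m+1}.
\end{equation}

{\it Step 2: removing one row.} Let $y^T$ be row $J$ of $A$, and let $A^\circ$ be $A$ with that row set to zero. Define $G^\circ$ and $g^\circ$ accordingly. Then
\begin{equation}\label{sm}
G=G^\circ+\frac{z\,G^\circ e_J\,y^TG^\circ}{1-z\,y^TG^\circ e_J}.
\end{equation}
Let $\mathcal E$ be the event that $J$ is ordinary and $\psi(A^\circ)\leq\epsilon_N$. Since $\nu_ib_i=w_i$, the last statement of Lemma \ref{tv} gives
\begin{equation}\label{mass}
\E[1_{\mathcal E}\,b_J]=\lambda_B\delta_0+o(1).
\end{equation}

Let $l,l'$ be further independent nodes with law $\nu$. On $\mathcal E$ we have $G^\circ_{ll'}=o_P(1)$ by definition. Given an ordinary $J$, the matrix $A^\circ$ is distributed as $A$ conditioned on row $J$ being zero, an event of probability at least $e^{-2B}$. Hence $\E[1_{\mathcal E}\min\{1,|G^\circ_{lJ}|\}]\leq e^{2B}\epsilon_N$, so $G^\circ_{lJ}=o_P(1)$ on $\mathcal E$.

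Given $(z,A^\circ,J)$, the entries $y_i$ are independent, with means at most $B\nu_i$ on $\mathcal E$. It follows that $y^TG^\circ e_J$ and $y^TG^\circ e_{l'}$ are also $o_P(1)$ on $\mathcal E$. By Eq.~(\ref{sm}), $\psi(A)=o_P(1)$ on $\mathcal E$.

Put $Y=1+z\,y^Tg^\circ$ and $S=\sum_t(g^\circ_{J_t})^2$. Since $g^\circ_J=G^\circ_{JJ}=1$, Eq.~(\ref{sm}) also shows that on $\mathcal E$
$$
g_J=Y+o_P(1+|Y|),\qquad g_{J_t}=g^\circ_{J_t}+o_P(1+|Y|).
$$
These errors are negligible compared with $(Y^2+S)^{1/2}$ if $S\geq1$. That holds whenever some $J_t$ has no outgoing links, so it fails with probability at most $e^{-c'm}+o(1)$ for some $c'>0$. For a suitable sequence $\epsilon_N'$, Eq.~(\ref{symm}) thus gives
\begin{equation}\label{above}
\E\left[1_{\mathcal E}\,\frac{Y^2}{Y^2+S}\right]\leq\frac{\delta_0}{m+1}+e^{-c'm}+o(1).
\end{equation}

{\it Step 3: the row increases the spread.} Condition on $(z,A^\circ,J)$ in $\mathcal E$. Let $\zeta$ be an independent variable with density $e^{-|x|}/2$, and put $\tau=\zeta/\sqrt S$. Then $\E_\zeta[1-\cos\tau x]=x^2/(x^2+S)$ for real $x$. Define
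$$
\phi=\sum_i\nu_i\big[1-\cos(z\tau g^\circ_i)\big].
$$
We use the inequality $|1-\sigma+\sigma e^{\mathrm i\theta}|\leq\exp[-\sigma(1-\sigma)(1-\cos\theta)]$ with $\sigma=P_{Ji}$. Averaging over $y$, it gives
\begin{equation}\label{cf}
\E_y[1-\cos\tau Y]\geq1-e^{-b_J\phi}-o(1).
\end{equation}
Averaging $\phi$ over $\zeta$ and the $J_t$, and using $z<1$ and symmetry, we get
\begin{equation}\label{phi}
\E\phi=\E\frac{z^2(g^\circ_l)^2}{z^2(g^\circ_l)^2+S}\geq z^2\,\E\frac{(g^\circ_l)^2}{(g^\circ_l)^2+S}=\frac{z^2}{m+1}.
\end{equation}

To linearize Eq.~(\ref{cf}), fix a small $\epsilon>0$ and choose $x_*$ with $\nu(|g^\circ|\geq x_*)\geq\epsilon\geq\nu(|g^\circ|>x_*)$. Then $\phi\leq2\epsilon+\tau^2x_*^2/2$. Except with probability $\theta_m=e^{-\epsilon m/8}+e^{-\epsilon\sqrt m}$, we have $S\geq\epsilon mx_*^2/2$ and $\zeta^2\leq\epsilon^2m$. In that case $\phi\leq3\epsilon$, and so $1-e^{-b_J\phi}\geq(1-3B\epsilon)b_J\phi$. Since always $\phi\leq2$, Eqs.~(\ref{mass}), (\ref{cf}) and (\ref{phi}) yield
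\begin{equation}\label{below}
\E\left[1_{\mathcal E}\,\frac{Y^2}{Y^2+S}\right]\geq(1-3B\epsilon)\,z_-^2\lambda_B\,\frac{\delta_0}{m+1}-2B\theta_m-o(1).
\end{equation}
Choose $\epsilon$ so that $(1-3B\epsilon)z_-^2\liminf\lambda_B>1$, and then choose $m$ large. As $N\to\infty$, Eqs.~(\ref{above}) and (\ref{below}) are incompatible. This proves (c) and completes the proof of Theorem \ref{main}.

\section{Scale free networks}\label{scalefree}

\begin{corollary}
Let the $a_i$ and the $b_i$ be two independent samples from fixed laws on $[1,\infty)$ with a common mean $d$. Suppose that $\Prob(a>x)=x^{1-\gamma_{in}+o(1)}$ and $\Prob(b>x)=x^{1-\gamma_{out}+o(1)}$ as $x\to\infty$, where $\gamma_{in},\gamma_{out}>2$. Then, in probability, $\lambda_1\to d$ and, for every fixed $n\geq2$,
\begin{equation}
|\lambda_n|\to\max\Big\{\sqrt d,\ d^{\frac1{\gamma_{in}-1}+\frac1{\gamma_{out}-1}-1}\Big\}.
\end{equation}
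\end{corollary}

{\it Proof.} Put $\alpha=\gamma_{in}-1$ and $\beta=\gamma_{out}-1$. By the law of large numbers, (A1) and (A2) hold almost surely, with $\lambda=d$. By the Borel--Cantelli lemma, the largest and the $\lceil\log^2N\rceil$-th largest $a_i$ are both $N^{1/\alpha+o(1)}$, and similarly for the $b_i$. So (A3) holds.

For every $\alpha'<\alpha$,
$$
\max\{N,\max_ia_i^p\}\leq\sum_ib_ia_i^p\leq(\max_ia_i)^{\max\{p-\alpha',0\}}\sum_ib_ia_i^{\alpha'},
$$
and the last sum is $O(N)$. Hence $\sum_ib_ia_i^p=N^{\max\{1,p/\alpha\}+o(1)}$. Combining this with the corresponding estimate for $\sum_ja_jb_j^p$,
$$
\frac{\log\Theta(p)}{\log N}\to\max\Big\{1-p,\ \frac p\alpha-p,\ \frac p\beta-p,\ p\Big(\frac1\alpha+\frac1\beta-1\Big)-1\Big\}.
$$
The first three entries are negative for $p>1$. This gives Eq.~(\ref{xipl}), and Theorem \ref{main} applies. \done

For a common exponent $\gamma$, the limit is $\sqrt d$ if $\gamma\geq7/3$ and $d^{(3-\gamma)/(\gamma-1)}$ if $2<\gamma<7/3$. The directed example of Ref.~\cite{roh} has $d=20$ and $\gamma=2.5$. For independent degrees these parameters give $|\lambda_2|\to4.47$. At the same mean degree, $\gamma=2.2$ gives $7.37$ and $\gamma=2.1$ gives $11.6$. As $\gamma\downarrow2$ the gap below $\lambda_1$ closes.

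The effect requires two different kinds of hubs. Indeed, $\Theta(2)\leq\hat\lambda^2\max_ia_i\max_jb_j/M$. Under (A1) this tends to zero if $a_i=b_i$ for all $i$, or if one of the two degree sequences is bounded. In both cases, (A1) and (A2) alone give $|\lambda_2|\to\sqrt\lambda$.

\section{Conclusion}

Under assumptions (A1)--(A3), the two leading eigenvalues of a random directed network are determined by its target degrees. The first is the mean field value $\lambda$. The second has modulus $\lambda^{1/p}+o(1)$, where $p$ is the largest exponent, up to $2$, at which the moment (\ref{theta}) does not exceed one. A single directed star contributes no nonzero eigenvalue, as Ref.~\cite{roh} observed. In-stars and out-stars joined by long paths do, and for independent power law degrees they control the spectral gap below $\gamma=7/3$.

The result has limits. Without (A3) we prove only that $|\lambda_2|$ lies asymptotically between $\sqrt\lambda$ and $\lambda^\xi$. A lone hub can fail to have any outgoing link, so we do not expect a deterministic limit in general. We have not treated diverging $\hat\lambda$, prescribed correlations between the degrees of neighbors, or the angular distribution of the new eigenvalues. Finally, the return paths have length of order $\log N$, so the limit may be approached slowly in finite networks.

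\end{document}
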